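# Coding with Encoding Uncertainty: The Optimal Error Probability up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary linear codes with a faulty encoder: each edge in the factor graph of the $k\times n$ generator matrix is erased independently with a fixed probability $p\in(0,\frac12)$. Hachem, Wang, Fragouli and Diggavi introduced this model and gave a sufficient condition for a rate to be achievable. For uniform messages and $k\le n\le c(p)k^2$, we determine the smallest error probability over all generator matrices and all decoders, up to factors depending only on $p$. At rate $R=k/n$, the optimal bit error probability is $\Theta(R^\kappa e^{-C/R})$, and the optimal probability of recovering the whole message is $\exp(-\Theta(kR^\kappa e^{-C/R}))$. The constants $C$ and $\kappa\in\{0,\frac12\}$ are explicit functions of $p$. It follows that no positive rate is achievable, and that any fixed average block error probability requires blocklength $\frac kC(\ln k-\kappa\ln\ln k+O(1))$. Explicit codes with a linear-time decoder attain these bounds.

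## I. Introduction

Channel coding protects a message against noise that acts after the codeword has been formed. Noise inside the encoder acts earlier, while the message bits are still unprotected. This paper asks how much redundancy is needed in that case.

Hachem, Wang, Fragouli and Diggavi [1] proposed a basic model for this question, in which ones of the generator matrix turn into zeros at places unknown to the decoder. For independent erasures, they bounded the error probability of a minimum distance decoder. This gave a condition on pairs of codewords under which a rate is achievable [1, Theorem III.2]. They left the design of codes meeting the condition open, and gave an impossibility argument only for a model that also inserts edges.

Later work on noisy encoders changes the architecture, by placing decoders inside the encoding circuit [2]–[4]. Lower bounds of order $k\log k$ are known for the size of noisy circuits [5] and for the number of ones in generator matrices of erasure codes [6]. The closest sharp results concern recovery from noisy parities. Ahn, Lee and Suh [7] and Kim and Chung [8] found the leading term of the number of parities needed when the parities are drawn at random and the noise does not depend on the message. In the stochastic block model, Zhou and Li [9] found the optimal misclassification rate up to a constant factor. These results do not cover the model of [1], where the matrix is arbitrary and the message sets the noise level of each code bit. To our knowledge, not even the leading term of the optimal blocklength has been published for that model.

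We replace the sufficient condition of [1] by matching bounds, for fixed $p\in(0,\frac12)$ and uniform messages. First, we prove a lower bound on the error probability of every generator matrix and every decoder. Second, we construct codes that meet it up to a constant factor whenever $k\le n\le c(p)k^2$. Together, the bounds give the first two terms of the optimal blocklength. They also show that erasures alone make every positive rate unachievable.

Several ideas come from earlier work. In group testing, Aldridge [10] used a correlation inequality to bound the probability that one item is hidden. The proofs in [11], [12] prune large degrees and then collect items that are hidden independently. Our converse follows this outline, but needs more, because collecting independent items loses an unbounded factor. The main new step shows that any substantial departure from one local structure is penalized exponentially. Our decoder starts from degree-one columns and then refines its estimate, as in [8].

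Section II sets up the problem and Section III states the results. Sections IV and V outline the converse and the construction. Section VI adds a short result on worst-case erasures. Appendices A and B contain the full proofs for Sections IV and V, and Appendix C contains supporting results.

## II. Problem Formulation

Fix $p\in(0,\frac12)$, and write
$$q=1-p,\qquad \theta=1-2p,\qquad P_w=\tfrac12(1-\theta^w).$$
The letters $c$ and $K$ denote positive constants that depend only on $p$ and may change from line to line.

### A. Error Model

For $G\in\{0,1\}^{k\times n}$, let $S_j$ be the support of column $j$ and $d_j=|S_j|$ its *degree*. Let $J_i=\{j:i\in S_j\}$. The rate is $R=k/n$. The message $m$ is uniform on $\{0,1\}^k$, and the decoder receives
$$r_j=\bigoplus_{i\in S_j}m_i\,\xi_{ij},\qquad j=1,\dots,n.$$
The bits $\xi_{ij}$ are independent of one another and of $m$, and equal $0$ with probability $p$. This is the probabilistic model of [1].

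Let $P_e^*(k,n)$ and $P_b^*(k,n)$ be the minima, over all matrices and decoders, of
$$\Pr\{\hat m\ne m\}\qquad\text{and}\qquad\frac1k\sum_i\Pr\{\hat m_i\ne m_i\}.$$
Randomized decoders do not lower these minima. Both are nonincreasing in $n$, since zero columns are allowed.

**Remark II.1.** Deleting rows of $G$ cannot make the remaining bits harder to decode. The decoder can draw message bits and erasures for the deleted rows, and add their contribution to $r$.

### B. The Information in One Column

Suppose that all message bits except $m_i$ are known. For $j\in J_i$, put
$$W_{ij}=\sum_{v\in S_j\setminus\{i\}}m_v\in\mathbb Z,\qquad Y_{ij}=r_j+W_{ij}\bmod 2 .$$
Given $m$, the bits $Y_{ij}$, $j\in J_i$, are independent with laws $V_{W_{ij}}(\cdot\mid m_i)$. Here $V_w$ is the binary channel with
$$V_w(1\mid0)=P_w,\qquad V_w(0\mid1)=P_{w+1}.$$
Note that $V_0$ is a Z-channel, and that $V_{w+1}$ is $V_w$ followed by a binary symmetric channel with crossover probability $p$.

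For $s\in[0,1]$, let $\phi_w(s)$ be the sum of $V_w(y|0)^sV_w(y|1)^{1-s}$ over those $y$ with $V_w(y|0)>0$. Thus
$$\phi_0(s)=p^{1-s},\qquad \phi_w(s)=(1-P_w)^sP_{w+1}^{1-s}+P_w^s(1-P_{w+1})^{1-s}\quad(w\ge1).$$

**Definition II.1 (Optimal Degree).** For $d\ge1$, let
$$\Phi_d(s)=2^{1-d}\sum_{w=0}^{d-1}\binom{d-1}{w}\phi_w(s),\qquad C_d=-\ln\min_{0\le s\le1}\Phi_d(s),\qquad C=\max_{d\ge1}\,dC_d .$$
A degree $d$ is *optimal* if $dC_d=C$. Set $\kappa=\frac12$ if some $d\ge2$ is optimal, and $\kappa=0$ otherwise.

So a column of degree $d$ gives Chernoff information $C_d$ to each of $d$ message bits. In particular, $C_1=\ln(1/p)$. The following facts are proved in Appendix C.

**Lemma II.1.**

1. $-\frac12\ln(1-q^{2d})\le C_d\le-\ln(1-q^d)$. Hence $C$ is well defined, and only finitely many degrees are optimal.
2. $\Phi_d$ has a unique minimizer $s_d$. We have $s_1=0$, and $0<s_d<1$ for every optimal $d\ge2$.
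3. $\phi_w(s)$ is nondecreasing in $w$. Also, $\phi_0(s)<\phi_1(s)$ for $s<1$, and $\phi_w(s)<1$ for $0<s<1$.

## III. Main Results

### A. Main Result: Error Probability

**Theorem III.1.** For every $p\in(0,\frac12)$ there are $c,K>0$ such that the following holds. Let $1\le k\le n$, $R=k/n$ and
$$\mu=R^{\kappa}e^{-C/R}.$$

1. *(Converse.)* We have
$$P_b^*(k,n)\ge c\mu,\qquad 1-P_e^*(k,n)\le e^{-ck\mu}.$$
2. *(Achievability.)* If $n\le ck^2$, then
$$P_b^*(k,n)\le K\mu,\qquad 1-P_e^*(k,n)\ge e^{-Kk\mu}.$$
One explicit matrix, with a decoder using $O(n)$ arithmetic operations, satisfies both bounds.

In particular, $P_e^*(k,n)$ is within constant factors of $\min\{1,k\mu\}$ for $k\le n\le ck^2$. The best code behaves as though each message bit failed independently with probability of order $\mu$.

### B. Main Result: Blocklength and Rate

**Corollary III.1.** Fix $p\in(0,\frac12)$. At every fixed rate $R\in(0,1]$, the probability of correct decoding tends to zero exponentially in $n$. For fixed $\varepsilon\in(0,1)$, the least $n$ with $P_e^*(k,n)\le\varepsilon$ is
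$$n^*(k,\varepsilon)=\frac kC\Big(\ln k-\kappa\ln\ln k+O_{p,\varepsilon}(1)\Big).$$

*Proof.* The first claim is immediate from the converse. For the second, take $n=\lfloor\frac kC(\ln k-\kappa\ln\ln k+x)\rfloor$ with $x$ fixed, so that $k\mu\to C^\kappa e^{-x}$. Apply Theorem III.1 with $x$ large and positive, then with $x$ large and negative, and use monotonicity in $n$. ∎

Both values of $\kappa$ occur, as we show in Appendix C.

**Proposition III.1.** If $0.43\le p<\frac12$, then $\kappa=0$ and $C=\ln(1/p)$. If $0<p\le0.03$, then degree one is not optimal and $\kappa=\frac12$. As $p\to0$,
$$C\sim\frac{(\ln2)^2}{4p}.$$

### C. Discussion: Comparison with the Earlier Bound

Theorem III.2 of [1] concerns achievability at a fixed rate. Corollary III.1 shows that no sufficient condition for achievability can be met at a positive rate. The right scale is $R\sim C/\ln n$. At a fixed rate, the meaningful quantity is the bit error probability, which Theorem III.1 also determines up to a constant factor.

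The theorem also answers the design question raised in [1]. For $p$ near $\frac12$, repetition is optimal up to constant factors. For small $p$, parities of one fixed degree shorten the code by a factor of order $1/(p\ln(1/p))$ compared with repetition.

Two restrictions should be noted. First, the converse also applies to the maximal error over messages, but we prove achievability only for the average error. Second, the range $n=O(k^2)$ cannot be extended in general (Remark A.1).

## IV. Converse

We first study one message bit when all the others are known, and then combine the bits.

### A. Tight Sets of Columns

Fix a row $i$. For $J\subseteq J_i$, define its *load* and its *overlap* by
$$\nu(J)=\sum_{j\in J}\frac1{d_j},\qquad \Omega_i(J)=\mathbb E\,\omega_J,\qquad \omega_J=\sum_{y\in\{0,1\}^J}\ \min_{x\in\{0,1\}}\prod_{j\in J}V_{W_{ij}}(y_j\mid x).$$
The loads $\nu_i=\nu(J_i)$ satisfy $\sum_i\nu_i\le n$. Define also
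$$L_{ij}=\ln\frac{V_{W_{ij}}(Y_{ij}\mid1)}{V_{W_{ij}}(Y_{ij}\mid0)}\in(-\infty,+\infty],\qquad L_i=\sum_{j\in J_i}L_{ij}.$$
The best test for $m_i$, given $r$ and the other bits, fails on the event
$$E_i=\{m_i=1,\ L_i\le0\}\cup\{m_i=0,\ L_i>0\},\qquad \Pr(E_i)=\tfrac12\Omega_i(J_i).$$

**Definition IV.1 (Tight Set).** A set $T\subseteq J_i$ is *tight* if

- every column in $T$ has an optimal degree,
- $s_{d_j}$ is the same for all $j\in T$, and
- the sets $S_j\setminus\{i\}$, $j\in T$, are pairwise disjoint.

By Lemma II.1, there are two types of tight set. In the *repetition type*, all degrees are one. In the *parity type*, all degrees are at least two and the common minimizer lies in $(0,1)$. We count the empty set as being of repetition type.

Put $f(x)=(1+x)^{-\kappa}e^{-Cx}$. This function is convex and decreasing on $[0,\infty)$, and $f(n/k)\ge\mu/2$ for $n\ge k$.

**Lemma IV.1.** There is $\gamma=\gamma(p)\in(0,C/2]$ such that, for every matrix and every row $i$, the set $J_i$ can be partitioned into a tight set $T_i$ and a set $B_i$ with
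$$\Omega_i(T_i)\ge cf(\nu(T_i)),\qquad \Omega_i(B_i)\ge ce^{-(C-\gamma)\nu(B_i)}.$$
Moreover,
$$2\Pr(E_i)\ge\Omega_i(T_i)\,\Omega_i(B_i)\ge c\,f(\nu_i)\,e^{\gamma\nu(B_i)}.\tag{1}$$

Thus load spent outside the tight set is penalized exponentially. This lets us control the dependence between the events $E_i$, first for sparse matrices and then for all matrices.

**Lemma IV.2.** Let $\lambda$ be sufficiently large in terms of $p$. Suppose that $G$ has $k$ rows, at most $\lambda k$ columns, and at most $\lambda^4$ ones in each row and each column. Then every decoder recovers $m$ with probability at most $e^{-ckf(\lambda)}$.

**Lemma IV.3.** Let $G$ be any $k\times n$ matrix, with $\lambda=n/k$ sufficiently large in terms of $p$. One can give the decoder side information so that the following holds with probability at least $1-\frac12e^{-pk/(4\lambda^2)}$. The best conditional success probability is at most the best success probability of a submatrix with $k'\ge k/2$ rows, at most $(\lambda+36)k'$ columns, and at most $\lambda^4$ ones in each row and each column.

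### B. Proof of the Converse (sketch)

The bound on $P_b^*$ follows by averaging (1) over the rows. For $P_e^*$, Lemma IV.3 reduces the problem to sparse matrices. It raises $n/k$ by at most a constant, and so changes $f(n/k)$ by at most a constant factor.

For a sparse matrix there are two cases. If the rows that fall well short of the optimal structure matter most, then their errors are so likely that a subfamily of independent events suffices. Otherwise we may work with rows that are nearly tight. Two such rows rarely fail together, and Suen's inequality applies. Appendix A gives the details.

## V. Achievability

When $\kappa=0$, we use repetition. Suppose that $\kappa=\frac12$, and fix an optimal degree $d\ge2$. The constants $b$, $\delta$ and $\tau$ below depend only on $p$.

### A. The Code

The generator matrix is block diagonal. For integers $\ell\ge1$ and $d\ell\le M<2d\ell$, a block has row set $\{0,\dots,d-1\}\times\mathbb Z_M$. Each row has $b$ columns of degree one. The block also has the *parity columns*
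$$\{(t,\,a+tu):0\le t<d\},\qquad a\in\mathbb Z_M,\quad 0\le u<\ell .$$
This is the incidence pattern of array codes [13].

Each row lies in $\ell$ parity columns, and two rows share at most one of them. Indeed, if the columns $(a,u)$ and $(a',u')$ agree at levels $t\ne t'$, then $M$ divides $(t-t')(u-u')$. This product is less than $M$ in absolute value, so $u=u'$ and $a=a'$.

### B. The Decoder

For a candidate message $x$, let $L_i(x)$ be the sum of $L_{ij}$ over the parity columns of row $i$, computed as though the other message bits were those of $x$. Let $\bar L_i(x)$ be the same sum with each infinite term replaced by $\tau$.

1. Let $\tilde m_i$ be the OR of the $b$ degree-one outputs of row $i$.
2. If $\bar L_i(\tilde m)>2\delta\ell$, set $\hat m_i=1$. If $\bar L_i(\tilde m)<-2\delta\ell$, set $\hat m_i=0$. Otherwise call row $i$ *pending*.
3. Let $x$ consist of the decisions of step 2, with zeros at the pending rows. For each pending row $i$, set $\hat m_i=1$ if $L_i(x)>0$, and $\hat m_i=0$ otherwise.

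**Lemma V.1.** For suitable $b,\delta,\tau$, each bit of a block is decoded wrongly with probability at most $K\ell^{-1/2}e^{-C\ell/d}$.

### C. Analysis of the Decoder (sketch)

Step 1 is accurate enough that only a small fraction of the terms in each $\bar L_i(\tilde m)$ are wrong, and clipping limits their effect. Step 2 then makes no mistake and leaves no two pending rows in a common column. These statements fail with probability exponentially smaller than the target. When they hold, step 3 is the optimal test from the parity columns with all other bits known. Appendix B gives the details.

## VI. Further Error Models

The paper [1] also studies adversarial erasures. Let $\eta_{\max}(G)$ be the largest number of erasures that can always be corrected. For $G$ of full rank, Theorem III.1 of [1] can be written as
$$\eta_{\max}(G)+1=\min_{m\ne m'}\max\{w_3,\ w_7,\ \lceil h/2\rceil\}.\tag{2}$$
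Here $h$ is the Hamming distance between $mG$ and $m'G$. Among the $h$ columns where they differ, $w_3$ counts those on whose support $m'$ vanishes, and $w_7$ those on whose support $m$ vanishes.

Formula (2) leaves room for the terms $w_3$ and $w_7$ to improve on classical codes. The next result shows that they give no asymptotic gain at positive rates.

**Proposition VI.1.** Let $\eta^*(k,n)$ be the maximum of $\eta_{\max}$ over full-rank $k\times n$ matrices. Let $\mathsf d(n,k)$ be the largest minimum distance of a binary linear $[n,k]$ code. For integers $1\le t<k\le n$,
$$\Big\lceil\frac{\mathsf d(n,k)}2\Big\rceil\le\eta^*(k,n)+1\le\Big\lceil\frac{\mathsf d(n,k-t)+n/t}{2}\Big\rceil .$$

*Proof.* The lower bound follows from (2).

For the upper bound, set aside the $t$ rows with the most degree-one columns. Each other row has at most $n/t$ such columns. The other rows span an $[n,k-t]$ code, so some nonempty set $I$ of them sums to a codeword of weight $h\le\mathsf d(n,k-t)$. For $A\subseteq I$, let $e(A)$ count the columns $j$ in the support of this codeword with $S_j\subseteq A$. Put $H=(h+n/t)/2$.

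We claim that some $A\subseteq I$ has $e(A)\le H$ and $e(I\setminus A)\le H$. If $e(I)\le H$, take $A=I$. Otherwise, add the rows of $I$ one at a time to find $A$ and $v$ with $e(A)\le H<e(A\cup\{v\})$. A column counted by both $e(A\cup\{v\})$ and $e(I\setminus A)$ has support $\{v\}$. These two numbers therefore sum to at most $h+n/t=2H$, which proves the claim.

Now apply (2) to the two messages whose sets of zeros are $A$ and $I\setminus A$. Their codewords are at distance $h$, and $\{w_3,w_7\}=\{e(A),e(I\setminus A)\}$. ∎

With $t=\lceil\sqrt n\,\rceil$, the gain over classical linear codes is $O(n^{-1/2})$ both in rate and in correctable erasures per code bit.

## References

[1] J. Hachem, I.-H. Wang, C. Fragouli, and S. Diggavi, "Coding with encoding uncertainty," in *Proc. IEEE ISIT*, 2013. arXiv:1305.3733.

[2] Y. Yang, P. Grover, and S. Kar, "Can a noisy encoder be used to communicate reliably?," in *Proc. 52nd Allerton Conf.*, pp. 659–666, 2014.

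[3] Y. Yang, P. Grover, and S. Kar, "Computing linear transformations with unreliable components," arXiv:1506.07234.

[4] E. Dupraz, V. Savin, S. K. Grandhi, E. Popovici, and D. Declercq, "Practical LDPC encoders robust to hardware errors," in *Proc. IEEE ICC*, 2016.

[5] P. Gács and A. Gál, "Lower bounds for the complexity of reliable Boolean circuits with noisy gates," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[6] Y. Yang, S. Kar, and P. Grover, "Graph codes for distributed instant message collection in an arbitrary noisy broadcast network," arXiv:1508.01553.

[7] K. Ahn, K. Lee, and C. Suh, "Community recovery in hypergraphs," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[8] D. Kim and H. W. Chung, "Binary classification with XOR queries: Fundamental limits and an efficient algorithm," arXiv:2001.11775.

[9] Z. Zhou and P. Li, "Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model," arXiv:1812.11269.

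[10] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[11] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," in *Proc. COLT*, 2020.

[12] W. H. Bay, E. Price, and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," arXiv:2006.01325.

[13] J. L. Fan, "Array codes as low-density parity-check codes," in *Proc. 2nd Int. Symp. Turbo Codes*, 2000.

[14] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[15] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, vol. 35, 1960.

[16] S. Janson, "New versions of Suen's correlation inequality," *Random Structures Algorithms*, vol. 13, 1998.

[17] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

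## Appendix A: Detailed Analysis of the Converse

We use Lemma C.1 and three published results.

- **Harris's inequality** [14]. Two nondecreasing functions of independent bits have nonnegative covariance.
- **The sunflower lemma** [15]. For all $a$ and $h$ there is $N_0$ such that any list of $N_0$ sets of size at most $a$ has $h$ members whose pairwise intersections all equal one set, the *kernel*. Repetitions are allowed, since $h$ copies of one set form a sunflower.
- **Suen's inequality**, in Janson's form [16, Theorem 2]. Let events $F_i$ be indexed by the vertices of a finite graph. Suppose that any two disjoint vertex sets with no edge between them index independent families. Then
$$\Pr\{\text{no }F_i\text{ occurs}\}\le\exp\big(-\Sigma+\Delta e^{2\Delta_0}\big),$$
where $\Sigma=\sum_i\Pr(F_i)$, $\ \Delta=\sum_{\{i,i'\}:\,i\sim i'}\Pr(F_i\cap F_{i'})$, and $\Delta_0=\max_i\sum_{i'\sim i}\Pr(F_{i'})$.

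### A. Proof of Lemma IV.1

We drop the subscript from $\Omega_i$, $T_i$ and $B_i$.

*1) Products of overlaps.* The quantity $\omega_J$ is one minus a total variation distance. Since $V_{w+1}$ is a degraded version of $V_w$, it is nondecreasing in each $W_{ij}$, and hence in each message bit. For disjoint $J$ and $J'$, the inequality $\min(ab,a'b')\ge\min(a,a')\min(b,b')$ gives $\omega_{J\cup J'}\ge\omega_J\omega_{J'}$. By Harris's inequality,
$$\Omega(J\cup J')\ge\Omega(J)\,\Omega(J').\tag{3}$$
For a single column we have $P_w+P_{w+1}=1-q\theta^w$ and $\mathbb E\,\theta^{W_{ij}}=q^{d_j-1}$. Therefore
$$\Omega(\{j\})=1-q^{d_j}\ge p.\tag{4}$$

*2) The partition.* Choose $D=D(p)$ so that $1-q^d\ge e^{-C/(2d)}$ for all $d>D$. For $U\subseteq J_i$, put
$$\Phi_U(s)=\mathbb E\prod_{j\in U}\phi_{W_{ij}}(s).$$
Call $U$ *wasteful* if it consists of one or two columns of degree at most $D$ and $\min_s\Phi_U(s)>e^{-C\nu(U)}$. Up to relabelling, there are finitely many such configurations. Hence there is $\gamma\in(0,C/2]$, depending only on $p$, such that
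$$\min_s\Phi_U(s)\ge e^{-(C-2\gamma)\nu(U)}\quad\text{for every wasteful }U.\tag{5}$$
Take a maximal family $\mathcal U$ of pairwise disjoint wasteful subsets of $J_i$. Let $B$ consist of their columns and of all columns of $J_i$ with degree above $D$. Let $T=J_i\setminus B$. By maximality, $T$ has no wasteful subset.

*3) The set $T$ is tight.* No single column of $T$ is wasteful, so all its degrees are optimal. For distinct $j,j'\in T$ and every $s$, Harris's inequality gives
$$\Phi_{\{j,j'\}}(s)\ge\Phi_{d_j}(s)\,\Phi_{d_{j'}}(s)\ge e^{-C\nu(\{j,j'\})}.$$
The pair is not wasteful, so both inequalities are equalities at some $s$. The second equality forces $s=s_{d_j}=s_{d_{j'}}<1$.

Suppose that $S_j$ and $S_{j'}$ share a row $v\ne i$. By Lemma II.1(3), the conditional expectations of $\phi_{W_{ij}}(s)$ and $\phi_{W_{ij'}}(s)$ given $m_v$ are both strictly increasing in $m_v$. They therefore have positive covariance. The conditional covariance given $m_v$ is nonnegative, again by Harris's inequality. So the first inequality is strict, a contradiction.

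*4) The overlap of $T$.* For the repetition type, $\Omega(T)=p^{|T|}=e^{-C\nu(T)}$. For the parity type, $\kappa=\frac12$, and the observations $(W_{ij},Y_{ij})$, $j\in T$, are independent given $m_i$. Lemma C.1 gives $\Omega(T)\ge c|T|^{-1/2}e^{-C\nu(T)}$, and $|T|\le D\nu(T)$. In both cases, $\Omega(T)\ge cf(\nu(T))$.

*5) The overlap of $B$.* The *footprint* of $U\in\mathcal U$ is $\bigcup_{j\in U}S_j\setminus\{i\}$. It has at most $2D$ elements. Suppose that the footprints of $U_1,\dots,U_h\in\mathcal U$ form a sunflower, and let $J=U_1\cup\dots\cup U_h$.

Let $\Omega'$ be the overlap in a modified experiment, where each $U_t$ has its own independent uniform copy of the kernel bits. Setting all these copies to one can only increase the weights $W_{ij}$. Hence
$$\Omega(J)\ge2^{-2D}\,\mathbb E[\omega_J\mid\text{all kernel bits equal }1]\ge2^{-2D}\,\Omega'.$$
The modified experiment is a product of $h$ experiments from a finite family. By Lemma C.1 and (5),
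$$\Omega(J)\ge c\,h^{-1/2}e^{-(C-2\gamma)\nu(J)},$$
where $c$ does not depend on $h$. Since $\nu(J)\ge h/D$, we can fix $h=h(p)\ge2$ so large that every such sunflower satisfies $\Omega(J)\ge e^{-(C-\gamma)\nu(J)}$.

Remove sunflowers from $\mathcal U$ until fewer than $N_0=N_0(2D,h)$ members remain. By (4), each leftover column has overlap at least $p$. Each column of degree $d>D$ has overlap at least $e^{-C/(2d)}\ge e^{-(C-\gamma)/d}$. Multiplying these bounds by means of (3) gives
$$\Omega(B)\ge p^{2N_0}e^{-(C-\gamma)\nu(B)}.$$
Finally, (1) follows from (3) and $f(\nu(T))e^{-C\nu(B)}\ge f(\nu_i)$. ∎

### B. Proof of Lemma IV.2

An optimal decoder outputs the lexicographically first message of maximum likelihood. This decoder fails whenever some $E_i$ occurs. Indeed, flipping bit $i$ then gives a message that is either more likely, or equally likely and earlier. So it suffices to bound the probability that no $E_i$ occurs.

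*1) Dependence.* Let $N_i=\{i\}\cup\bigcup_{j\in J_i}S_j$. The event $E_i$ and the bit $m_i$ are determined by the variables $(m_v,(\xi_{vj})_j)$ with $v\in N_i$. These variables are independent for different $v$.

For $i\ne i'$, write $i\sim i'$ if $N_i\cap N_{i'}\ne\emptyset$. We have $|N_i|\le\lambda^8$, and $v\in N_i$ if and only if $i\in N_v$. So each row has at most $\lambda^{16}-1$ neighbours.

*2) Two classes of rows.* Put $g_i=\lambda+1-\nu_i$, so that $\sum_ig_i\ge k$. Discard the rows with $g_i\le0$. For the others, put $z_i=Cg_i+\gamma\nu(B_i)$. Since $f(\nu_i)\ge f(\lambda+1)e^{Cg_i}$, inequality (1) gives
$$2\Pr(E_i)\ge\Omega_i(T_i)\,\Omega_i(B_i)\ge cf(\lambda)e^{z_i}.\tag{6}$$
Call such a row *weak* if $z_i>\sqrt\lambda$, and *regular* otherwise. The sum of the $g_i$ over one of these two classes is at least $k/2$.

*3) Case 1: the weak rows have sum at least $k/2$.* For a weak row, $e^{z_i}\ge e^{\sqrt\lambda/2}\,Cg_i/2$. The graph $\sim$ has a proper colouring with at most $\lambda^{16}$ colours. By (6), the weak rows of some colour satisfy
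$$\sum_i\Pr(E_i)\ge c\lambda^{-16}e^{\sqrt\lambda/2}\,kf(\lambda)\ge ckf(\lambda).$$
Their events are mutually independent, so the lemma follows in this case.

*4) Case 2: the regular rows have sum at least $k/2$.* A regular row satisfies
$$\nu(B_i)\le K\sqrt\lambda,\qquad |T_i|\ge\nu(T_i)\ge\lambda-K\sqrt\lambda.\tag{7}$$
Let $F_i=E_i$ if $T_i$ has parity type, and $F_i=E_i\cap\{m_i=1\}$ if it has repetition type. We claim that
$$cf(\lambda)e^{z_i}\le\Pr(F_i)\le e^{-C\nu(T_i)}.\tag{8}$$

For the parity type, the lower bound is (6). The upper bound follows from $\Omega_i(J_i)\le\Omega_i(T_i)\le\min_s\Phi_{T_i}(s)$.

For the repetition type, put $t=C\nu(T_i)=|T_i|\ln(1/p)$ and $L_B=\sum_{j\in B_i}L_{ij}$. The event $F_i$ occurs exactly when $m_i=1$, $\xi_{ij}=0$ for all $j\in T_i$, and $L_B\le t$. This gives the upper bound. For the lower bound, note that
$$\Omega_i(B_i)=\mathbb E\big[\min(1,e^{-L_B})\mid m_i=1\big]\le\Pr\{L_B\le t\mid m_i=1\}+e^{-t}.$$
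By (7) and Lemma IV.1, $e^{-t}\le\frac12\Omega_i(B_i)$ for large $\lambda$. Hence $\Pr(F_i)\ge\frac14\Omega_i(T_i)\Omega_i(B_i)$, and (6) completes the proof of (8).

Next we show that distinct regular rows satisfy
$$\Pr(F_i\cap F_{i'})\le e^{-(C+c)\lambda}.\tag{9}$$

Suppose first that one of them, say $i$, has repetition type. The event that $\xi_{ij}=0$ for all $j\in T_i$ contains $F_i$. It is independent of $F_{i'}$, because these columns do not contain $i'$. So the probability in (9) is at most $e^{-C\nu(T_i)-C\nu(T_{i'})}$, and (7) applies.

Suppose now that both have parity type. Put $X_{ij}=(2m_i-1)L_{ij}$, so that $E_i$ implies $\sum_jX_{ij}\le0$. We have $\mathbb E[e^{-X_{ij}}\mid m]\le1$, and for $0<a<1$,
$$\mathbb E[e^{-aX_{ij}}\mid m]=\begin{cases}\phi_{W_{ij}}(a)&\text{if }m_i=1,\\ \phi_{W_{ij}}(1-a)&\text{if }m_i=0.\end{cases}\tag{10}$$
Let $s$ be the common minimizer for $T_i$. Take $a=s$ if $m_i=1$, and $a=1-s$ otherwise. Then
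$$\Pr(E_i\cap E_{i'}\mid m)\le\mathbb E\Big[\exp\Big(-a\sum_{j\in J_i}X_{ij}-(1-a)\sum_{j\in J_{i'}}X_{i'j}\Big)\,\Big|\,m\Big].$$
Given $m$, the right side factors over columns. Every factor is at most one: use Hölder's inequality for a column containing both rows, and (10) for a column containing just one.

By tightness, at most one column of $T_i$ contains $i'$, and at most one column of $T_{i'}$ contains $i$. Each other column of $T_i$ contributes $\phi_{W_{ij}}(s)$. Each other column of $T_{i'}$ contributes $\phi_w(s)$ or $\phi_w(1-s)$ for some $w<D$. Since $s$ ranges over a finite subset of $(0,1)$, these last factors are at most some $\rho=\rho(p)<1$. The weights $W_{ij}$, $j\in T_i$, are independent, so averaging over $m$ gives
$$\Pr(E_i\cap E_{i'})\le e^{-C(\nu(T_i)-1)}\rho^{|T_{i'}|-1}.$$
Together with (7), this proves (9).

Now apply Suen's inequality to the events $F_i$ of the regular rows. By (8) and $e^{z_i}\ge Cg_i$, we have $\Sigma\ge ckf(\lambda)$. By (8) and (9), $\Pr(F_i\cap F_{i'})\le e^{-c\lambda}\Pr(F_i)$ for large $\lambda$, so $\Delta\le\lambda^{16}e^{-c\lambda}\Sigma$. By (7) and (8), $\Delta_0\le\lambda^{16}e^{-c\lambda}$. For large $\lambda$, the probability that no $F_i$ occurs is therefore at most $e^{-\Sigma/2}$. Since $F_i\subseteq E_i$, the lemma follows. ∎

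### C. Proof of Lemma IV.3

*1) The side information.* Generate the erasures as follows. Each edge is *scrambled* independently with probability $2p$. On a scrambled edge, $\xi_{ij}$ is a fresh fair bit. On any other edge, $\xi_{ij}=1$.

Put each row in a set $A$ independently with probability $1/\lambda$. Reveal $A$, the message bits in $A$, and which edges at rows of $A$ are scrambled. The fair bits are not revealed.

Call a column *dead* if it has a scrambled edge at a row $i\in A$ with $m_i=1$, and *live* otherwise. Given the side information, the outputs of the dead columns are independent fair bits, independent of the message and of the live outputs. In a live column, the contribution of $A$ is known. So the conditional decoding problem is exactly that of the submatrix formed by the rows outside $A$ and the live columns.

*2) Removing large columns.* Start with $Z=\emptyset$. While some live column has $|S_j\setminus Z|>\lambda^2$, add $S_j$ to $Z$ for the first such $j$. If the process ends with $|Z|=u>0$, then $u>\lambda^2$, and $Z$ is the union of the supports of at most $u/\lambda^2$ live columns.

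Consider a fixed set of columns whose supports have a union of size $u$. Assign each of these $u$ rows to one column of the set that contains it. Each row makes its assigned column dead with probability $\frac1\lambda\cdot\frac12\cdot2p=p/\lambda$, independently of the other rows. So all the columns are live with probability at most $e^{-pu/\lambda}$.

For $0<x\le n$, there are at most $(en/x)^x$ sets of at most $x$ columns. Hence, for $k/\lambda\le u\le k$ and large $\lambda$,
$$\Pr\{|Z|=u\}\le(e\lambda^4)^{u/\lambda^2}e^{-pu/\lambda}\le e^{-pu/(2\lambda)}.$$
Summing over $u\ge\max\{k/\lambda,\lambda^2\}\ge\frac12(k/\lambda+\lambda^2)$ gives
$$\Pr\{|Z|\ge k/\lambda\}\le K\lambda e^{-p\lambda/4}e^{-pk/(4\lambda^2)}\le\tfrac14e^{-pk/(4\lambda^2)}.$$
The Markov and Chernoff bounds give
$$\Pr\{|A|\ge16k/\lambda\}\le\min\{\tfrac1{16},\,e^{-k/\lambda}\}\le\tfrac14e^{-k/(2\lambda)}.$$
So $|A\cup Z|\le17k/\lambda$ with the probability stated in the lemma.

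*3) Removing large rows.* On this event, delete the rows of $Z$ from the submatrix. All its columns now have degree at most $\lambda^2$. Hence at most $n\lambda^2/\lambda^4=k/\lambda$ rows have more than $\lambda^4$ ones, and we delete these too. By Remark II.1, the deletions do not reduce the success probability. There remain $k'\ge(1-18/\lambda)k$ rows. For $\lambda\ge36$, this gives $k'\ge k/2$ and $n\le(\lambda+36)k'$. ∎

### D. Proof of Theorem III.1, Part 1

Put $\lambda=n/k$. Every decoder satisfies $\Pr\{\hat m_i\ne m_i\}\ge\Pr(E_i)$. By (1) and Jensen's inequality, its bit error probability is at least
$$\frac ck\sum_if(\nu_i)\ge cf(\lambda)\ge c\mu/2.$$

For the block error, first let $\lambda\ge\lambda_0$, where $\lambda_0=\lambda_0(p)$ is a large integer. Apply Lemma IV.2, with parameter $\lambda+36$, to the submatrix from Lemma IV.3. Its success probability is at most $e^{-x}$, where $x=ckf(\lambda)$. By reducing $c$, we may assume that $x\le pk/(4\lambda^2)$. The exceptional event in Lemma IV.3 then has probability at most $\frac12e^{-x}$. Therefore
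$$1-P_e^*(k,n)\le e^{-x}+\tfrac12e^{-x}(1-e^{-x})\le e^{-x}(1+x/2)\le e^{-x/2}.$$
For $1\le\lambda<\lambda_0$, use $P_e^*(k,n)\ge P_e^*(k,\lambda_0k)$ and adjust $c$. ∎

**Remark A.1.** Suppose that degree one is not optimal. Then every tight set has fewer than $k$ columns, so $\nu(B_i)\ge\nu_i-k$. The function $f(x)e^{\gamma x}$ is convex and decreasing, so (1) gives $P_b^*(k,n)\ge c\mu e^{\gamma(\lambda-k)}$. Hence the bound $P_b^*\le K\mu$ fails for $n\ge2k^2$ and large $k$.

## Appendix B: Detailed Analysis of Achievability

### A. Proof of Lemma V.1

*1) Choice of constants.* Put
$$s=s_d,\qquad s'=\min\{s,1-s\},\qquad \Phi=\Phi_d(s)=e^{-C/d},\qquad \rho=\max_{w<d}\phi_w(s)<1.$$
Choose $\delta>0$ with $e^{6\delta}\rho<1$. Next choose $\tau$ larger than the absolute value of every finite log-likelihood ratio of $V_0,\dots,V_{d-1}$, and so large that $\zeta=e^{-s\tau}$ satisfies
$$e^{-s'\delta}(\Phi+\zeta)<\Phi,\qquad e^{6\delta}(\Phi+\zeta)(\rho+\zeta)<\Phi.\tag{11}$$
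Finally, choose an integer $b$ with
$$2(dp^b)^{\delta/(2\tau)}<\Phi.\tag{12}$$

Let $\bar X_i=(2m_i-1)\bar L_i(m)$, and let $\bar X_{ij}\in[-\tau,\tau]$ be its terms. Take $a=s$ if $m_i=1$, and $a=1-s$ otherwise. An infinite value of $L_{ij}$ can occur only when $m_i=1$, so (10) gives
$$\mathbb E[e^{-a\bar X_{ij}}\mid m]\le\phi_{W_{ij}}(s)+\zeta.\tag{13}$$
The parity columns of row $i$ meet only in $i$. Hence their weights $W_{ij}$ are independent.

*2) Three exceptional events.*

(i) For some row $i$, more than $\delta\ell/(2\tau)$ of its parity columns contain a row $v\ne i$ with $\tilde m_v\ne m_v$.

For a fixed $i$, each column does so independently, with probability at most $dp^b$. So the probability for a fixed $i$ is at most $2^\ell(dp^b)^{\delta\ell/(2\tau)}$.

(ii) Some row has $\bar X_i\le-\delta\ell$.

By (13) and Markov's inequality, the probability for a fixed $i$ is at most $e^{-s'\delta\ell}(\Phi+\zeta)^\ell$.

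(iii) Two rows $i,i'$ in a common parity column have $\bar X_i\le3\delta\ell$ and $\bar X_{i'}\le3\delta\ell$.

Omit the unique common column. The two remaining sums are then at most $3\delta\ell+\tau$, and they are independent given $m$. Apply (13) to both, bound each factor for $i'$ by $\rho+\zeta$, and average over $m$. The probability for a fixed pair is at most
$$e^{6\delta\ell+2\tau}(\Phi+\zeta)^{\ell-1}(\rho+\zeta)^{\ell-1}.$$

A block has at most $2d^2\ell$ rows. By (11) and (12), the probability that any of (i)–(iii) occurs is at most $K\ell^2e^{-c\ell}\Phi^\ell\le K\ell^{-1/2}\Phi^\ell$.

*3) Decoding outside these events.* Since (i) does not occur, $|\bar L_i(\tilde m)-\bar L_i(m)|\le\delta\ell$ for every $i$. A wrong decision in step 2 would then imply (ii), so all those decisions are correct. Every pending row has $\bar X_i\le3\delta\ell$. Since (iii) does not occur, no two pending rows share a column.

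Consequently, $L_i(x)=L_i(m)$ for every pending row $i$. Step 3 errs on this row only if the optimal test from its $\ell$ parity columns errs with all other bits known. The unconditional probability of that event is at most $K\ell^{-1/2}\Phi^\ell$, by the upper bound in Lemma C.1. ∎

### B. Proof of Theorem III.1, Part 2

Put $\lambda=n/k$. Repeating each bit $\lfloor\lambda\rfloor$ times and decoding by OR gives independent bit errors of probability $\frac12p^{\lfloor\lambda\rfloor}$. This proves both bounds when $\kappa=0$. It also proves them when $\lambda$ is bounded in terms of $p$.

Now let $\kappa=\frac12$, let $\lambda$ be large, and assume $n\le k^2/d^3$, that is, $k\ge d^3\lambda$. Put $\ell=\lfloor d(\lambda-b-1)\rfloor$. Since $\lceil k/d\rceil\ge d\ell$, we can write $\lceil k/d\rceil$ as a sum of integers $M\in[d\ell,2d\ell)$. Use one block for each summand. The matrix has $\bar k=d\lceil k/d\rceil$ rows, and its number of columns is
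$$\bar k\,(\ell/d+b)\le(k+d)(\lambda-1)\le n.$$

By Lemma V.1, each bit is wrong with probability at most $K\mu$. A block with $k_0\le2d^2\ell$ rows therefore fails with probability at most $Kk_0\mu$, which is below $\frac12$ for large $\lambda$. The blocks are independent, and $1-x\ge e^{-2x}$ on $[0,\frac12]$. So all blocks are decoded correctly with probability at least $e^{-2K\bar k\mu}\ge e^{-4Kk\mu}$.

Delete the $\bar k-k$ surplus rows, using Remark II.1, and pad with zero columns. Each decoding step visits each edge a bounded number of times, so the decoder uses $O(n)$ operations. ∎

## Appendix C: Supporting Results

### A. Testing with Independent Observations

The next estimate is of Bahadur–Rao type [17]; see also [9, Theorem 2.1]. We include a proof because our distributions may have different supports and the minimizer may be $s=0$.

**Lemma C.1.** Fix a finite family of pairs of distinct distributions on finite sets, where the second distribution of each pair has full support. Let $(Q_0,Q_1)$ be a product of $N\ge1$ pairs from the family, and put
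$$\Psi(s)=\sum_{y:\,Q_0(y)>0}Q_0(y)^sQ_1(y)^{1-s}.$$
Then
$$\sum_y\min\{Q_0(y),Q_1(y)\}\ge cN^{-1/2}\min_{0\le s\le1}\Psi(s).$$
If all $N$ pairs are equal and the minimizer lies in $(0,1)$, the reverse inequality holds with $K$ in place of $c$. The constants depend only on the family.

*Proof.* Let $s$ be a minimizer. Since $\Psi(1)=1>\Psi(\frac12)$, we have $s<1$. On the support of $Q_0$, define $Q=Q_0^sQ_1^{1-s}/\Psi(s)$ and $L=\ln(Q_1/Q_0)$. Then
$$\sum_y\min\{Q_0(y),Q_1(y)\}=\Psi(s)\,\mathbb E_Q\min\{e^{sL},\,e^{-(1-s)L}\}.\tag{14}$$
We have $(\ln\Psi)'(s)=-\mathbb E_QL$. Hence $\mathbb E_QL=0$ if $s>0$, and $\mathbb E_QL\le0$ if $s=0$.

Under $Q$, the variable $L-\mathbb E_QL$ is a sum of $N$ independent centred terms, each bounded in absolute value by a constant $\beta>0$. Its variance satisfies $\sigma^2\le N\beta^2$. If $\sigma>0$, the Berry–Esseen theorem shows that its distribution function is within $\beta/\sigma$ of that of $\mathcal N(0,\sigma^2)$.

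Consider the event $|L-\mathbb E_QL|\le30\beta$. If $\sigma<15\beta$, it has probability at least $\frac34$ by Chebyshev's inequality. Otherwise, since the standard normal density exceeds $\frac1{20}$ on $[-2,2]$, its probability is at least
$$\frac{3\beta}\sigma-\frac{2\beta}\sigma\ge N^{-1/2}.$$
On this event, the minimum in (14) is at least $e^{-30\beta}$, whether $s>0$ or $s=0$. This proves the lower bound.

For the upper bound, each term of $L$ has mean zero under $Q$. It is not identically zero, because the two distributions in the pair are distinct. So $\sigma^2\ge cN$, and the Berry–Esseen theorem gives every unit interval probability at most $KN^{-1/2}$. The minimum in (14) is at most $e^{-\min\{s,1-s\}|L|}$. Summing over unit intervals completes the proof. ∎

### B. Proof of Lemma II.1

1. Since $a^sb^{1-s}\ge\min(a,b)$, the computation in (4) gives $\Phi_d(s)\ge1-q^d$. Writing $\sqrt{ab}=\sqrt{\min(a,b)\max(a,b)}$ and applying the Cauchy–Schwarz inequality gives $\Phi_d(\frac12)^2\le(1-q^d)(1+q^d)$. These are the two bounds. They show that $dC_d>0$ and $dC_d\to0$.

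2. The function $\Phi_d$ is a positive combination of exponentials, one of which is $p^{1-s}$. It is therefore strictly convex. Clearly $s_1=0$, and $s_d<1$ because $\Phi_d(1)=1>\Phi_d(\frac12)$. If $d\ge2$ and $s_d=0$, then
$$e^{-dC_d}=(1-2^{1-d}q)^d>1-d2^{1-d}q\ge p=e^{-C_1},$$
so $d$ is not optimal.

3. For $0<s<1$, the function $a^sb^{1-s}$ is concave and homogeneous of degree one. So passing the output through a further channel cannot decrease $\phi_w(s)$. Monotonicity at the endpoints follows by continuity. For $s<1$,
$$\phi_1(s)=q(2p)^{1-s}+p^s(p^2+q^2)^{1-s}>qp^{1-s}+p^{2-s}=\phi_0(s).$$
The last claim is the strict form of Hölder's inequality, since $V_w(\cdot|0)\ne V_w(\cdot|1)$. ∎

### C. Proof of Proposition III.1

*1) Large $p$.* Let $q\le0.57$. Then $(1-q^2)^2>1-q$, because $q+q^2<1$. For $d\ge3$ we have $dq^{d-1}<1$, so $(1-q^d)^d\ge1-dq^d>1-q$. By Lemma II.1(1), $dC_d<\ln(1/p)$ for every $d\ge2$.

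*2) Small $p$.* Let $p\le0.03$ and $d=\lfloor\ln2/(2\ln(1/q))\rfloor$. Then $q^{2d}\ge\frac12$, so $C_d\ge\frac12\ln2$. Using $\ln(1/q)\le p/q$, we obtain
$$C\ge\frac{\ln2}2\Big(\frac{q\ln2}{2p}-1\Big)\ge\frac{0.12}p-0.47.\tag{15}$$
At $p=0.03$ the right side is $3.53$, while $\ln(1/p)<3.51$. The difference grows as $p$ decreases. So degree one is not optimal.

*3) The limit $p\to0$.* The first inequality in (15) gives $\liminf pC\ge(\ln2)^2/4$. For the other direction, degrees $d\le p^{-1/2}$ satisfy $dC_d\le p^{-1/2}\ln(1/p)=o(1/p)$.

For larger degrees, the inequality of arithmetic and geometric means gives
$$\phi_w(s)\ge2\sqrt{P_w(1-P_w)}=\sqrt{1-\theta^{2w}}.$$
Fix $\epsilon\in(0,1)$, and let $W$ be binomial with parameters $d-1$ and $\frac12$. For large $d$, Hoeffding's inequality gives $\Pr\{2W<(1-\epsilon)d\}\le e^{-\epsilon^2d/4}$. Put $x=\theta^{(1-\epsilon)d}$. Uniformly in $d>p^{-1/2}$,
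$$dC_d\le o(1)-\frac d2\ln(1-x)=o(1)+\frac{\ln x\,\ln(1-x)}{2(1-\epsilon)\ln(1/\theta)}\le o(1)+\frac{(\ln2)^2}{4(1-\epsilon)p}.$$
Here we used $\ln x\,\ln(1-x)\le(\ln2)^2$ on $(0,1)$ and $\ln(1/\theta)\ge2p$. Letting $p\to0$ and then $\epsilon\to0$ completes the proof. ∎
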